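# Optimal Error Exponents for Testing Symmetry in the Supremum Norm in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the level of a test of symmetry about the origin can decay if the test must detect every asymmetry of a given height on a shrinking scale. The even part $f$ of the density is fixed, continuous and vanishing at infinity, and the large deviation speed is at least of order $\log n$. For asymmetry measured through a bounded, even, nonnegative kernel, with the bandwidths of Xu and Zhou (2015), the optimal exponent over all tests is their rate function with $\cosh-1$ replaced by $\log\cosh$. It is strictly larger than theirs, by an unbounded factor for the Gaussian kernel. For Hölder and Sobolev alternatives, borderline heights excepted, the optimal exponent is the minimum of a bulk term and a term produced by the origin. The origin is irrelevant for smoothness $\beta\le1$. It strictly lowers the exponent for Sobolev smoothness $\beta>1$ when $f$ is maximal at the origin, the height is small and the speed is superlogarithmic. One distribution-free test attains all these exponents.

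**Keywords:** Symmetry test, kernel density estimator, large deviations, minimax lower bound.

**AMS Subject Classification:** 60F10, 62G10, 62G20.

## §1. Introduction and Main Results

Suppose that $X_1,\dots,X_n$ are independent observations in $\mathbb R^d$ with density $p$. Write $p=f+g$ with $f$ even and $g$ odd, so that $|g|\le f$, and put $M=\|f\|_\infty$. Given a kernel $K$ and bandwidths $a_n$, the hypothesis $g=0$ can be tested with

$$T_n=\sup_x|f_n(x)-f_n(-x)|,\qquad f_n(x)=\frac1{na_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{a_n}\Big).$$

He and Gao (2008) studied the large deviations of $T_n$ for $d=1$. For general $d$, Xu and Zhou (2015) obtained

$$\lim_{n\to\infty}\frac{\log\mathsf P_f(T_n>\lambda)}{na_n^d}=-J(\lambda),\qquad J(\lambda)=\sup_t\Big\{t\lambda-2M\int(\cosh tK-1)\Big\}.\tag{1.1}$$

Besides regularity conditions, they assume $K\ge0$, $f(0)=0$, $a_n\to0$ and $na_n^d/\log a_n^{-1}\to\infty$. This article finds how far the exponent (1.1) can be improved by any test, and shows that the condition $f(0)=0$ conceals an obstruction common to all tests.

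The closest optimality results concern a fixed level. Exact separation constants in the supremum norm were found by Lepski and Tsybakov (2000) for white noise and by Rohde (2011) for two samples. Small error probabilities are treated by Korostelev (1996) for estimation, and by Kim (2026), up to constant factors, for testing in $L_1$ and $L_2$. Testing symmetry resembles a two-sample problem, but the reflection has a fixed point, where a bump interacts with its mirror image.

We use the following assumptions.

**(A1)** $f$ is a continuous symmetric density tending to $0$ at infinity.

**(A2)** $K$ is bounded, measurable, even and nonnegative, and $\int K=1$.

**(A3)** $a_n\to0$ and $b_n\to b\in[0,\infty)$ are positive sequences, and the speed $v_n=na_n^db_n^2$ satisfies

$$\liminf_{n\to\infty}\frac{v_n}{\log n}>0,\qquad \frac{\log a_n^{-d}}{v_n}\to\kappa\in[0,\infty).$$

The bandwidths in (1.1) satisfy (A3) with $b_n=1$ and $\kappa=0$.

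For a class $\mathcal G$ of odd functions, let $\mathcal P_n(\mathcal G)$ be the set of densities of the form $f+b_nG(\cdot/a_n)$ with $G\in\mathcal G$. In (2.1) we define a statistic $S_n$ that depends on the sample alone and satisfies $\mathsf P(S_n\ge1/\alpha)\le\alpha$ under every symmetric law. We say that $\mathcal G$ has *optimal exponent* $r^*$ if both of the following hold.

(a) If $r>r^*$ and $\chi_n$ are tests with $\mathsf E_f\chi_n\le e^{-rv_n}$, then $\inf_{p\in\mathcal P_n(\mathcal G)}\mathsf E_p\chi_n\to0$. The tests may be randomized and may use knowledge of $f$.

(b) If $0<r<r^*$, then $\inf_{p\in\mathcal P_n(\mathcal G)}\mathsf P_p(S_n\ge e^{rv_n})\to1$.

First take $b_n=1$, and let $\mathcal G_{K,\lambda}$ consist of the bounded odd $G$ with $2\|K*G\|_\infty\ge\lambda$. The corresponding alternatives are those with $\sup_x|\mathsf E_p(f_n(x)-f_n(-x))|\ge\lambda$. By Chebyshev's inequality, the test $T_n>\lambda'$ detects them uniformly for each $\lambda'<\lambda$. Thus (1.1), where it applies, supplies every exponent below $J(\lambda)$.

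**Theorem 1.1** Let (A1)–(A3) hold with $b_n=1$, and let $0<\lambda<2M$. Then $\mathcal G_{K,\lambda}$ has optimal exponent $(J^*(\lambda)-\kappa)_+$, where

$$J^*(\lambda)=\sup_t\Big\{t\lambda-2M\int\log\cosh tK\Big\}>J(\lambda).\tag{1.2}$$

Moreover,

$$\lim_{\lambda\uparrow2M}\frac{J^*(\lambda)}{J(\lambda)}\ge\frac{\log2}{\log(1+\sqrt2)+1-\sqrt2}>1.48,$$

and the limit is infinite if $\{K>0\}$ has infinite measure.

We next describe the alternatives without reference to a kernel. Let $[G]$ be one of the following seminorms, each paired with a number $\theta$.

- *Hölder:* $\beta>0$, $l=\lceil\beta\rceil-1$, $[G]=\sup_{x\ne y}|D^lG(x)-D^lG(y)|/|x-y|^{\beta-l}$ and $\theta=1$.
- *Sobolev:* $\beta>d/2$, $[G]^2=(2\pi)^{-d}\int|\omega|^{2\beta}|\hat G(\omega)|^2\,\mathrm d\omega$ and $\theta=2^{-1/2}$.

Let $\mathcal H$ be the space of bounded continuous $G\in L_2$ with $[G]<\infty$, and put

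$$\mathcal G_\beta=\{G\in\mathcal H:\ G\text{ odd},\ [G]\le1\le\|G\|_\infty\}.$$

Set $\Lambda(t)=b^{-2}\log\cosh bt$ if $b>0$, and $\Lambda(t)=t^2/2$ if $b=0$. For $m\ge0$ define

$$\Phi_m(y)=\sup_t\{ty-m\Lambda(t)\},\qquad I_m(G)=\int\Phi_m(G(x))\,\mathrm dx.$$

For $m>0$, $\Phi_m(y)$ equals $y^2/(2m)$ if $b=0$ and $mb^{-2}\phi(by/m)$ if $b>0$. Here

$$\phi(v)=\tfrac12\{(1+v)\log(1+v)+(1-v)\log(1-v)\}$$

on $[-1,1]$, and $\phi=\infty$ elsewhere.

**Theorem 1.2** Let (A1) and (A3) hold with $b<M$. If $b>0$, assume also that $b\ne f(0)$. Then $\mathcal G_\beta$ has optimal exponent $\min\{J_0,(J_1-\kappa)_+\}$, where

$$J_0=\inf_{G\in\mathcal G_\beta}I_{f(0)}(G),\qquad J_1=2\inf\{I_M(G):G\in\mathcal H,\ [G]\le\theta,\ \|G\|_\infty\ge1\}.\tag{1.3}$$

The bulk term $J_1$ is the cost of a bump far from its mirror image. It is the analogue of the constants of Lepski and Tsybakov and of Rohde. The term $J_0$ comes from the origin and is infinite when $f(0)=0$.

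In the Sobolev case put $q=d/(2\beta)$ and

$$\Gamma(x)=\frac1{(2\pi)^d}\int\frac{e^{i\omega\cdot x}\,\mathrm d\omega}{1+|\omega|^{2\beta}},\qquad \rho=-\frac{\inf\Gamma}{\Gamma(0)},\qquad C_*=\frac{\Gamma(0)}{q^q(1-q)^{1-q}}.$$

**Theorem 1.3** Let (A1) hold and $0\le b<M$.

(i) If $\beta\le1$, then $J_0\ge J_1$ for both seminorms. In the Hölder case, $J_1=2I_M((1-|\cdot|^\beta)_+)$.

(ii) In the Sobolev case with $b=0$,

$$J_0=\frac1{2f(0)}\Big(\frac2{(1+\rho)C_*}\Big)^{1/(1-q)},\qquad J_1=\frac1{2M}\Big(\frac2{C_*}\Big)^{1/(1-q)}.\tag{1.4}$$

(iii) In the Sobolev case with $\beta>1$, we have $\rho>0$. If also $f(0)=M$ and $b\le\sqrt\rho\,M$, then $J_0<J_1$.

(iv) In the Hölder case with $d=1$, $1<\beta\le2$ and $f(0)=M$, we have $J_0<J_1$.

For $d\ge2$, every Sobolev class above has $\beta>1$. We do not decide whether $J_0<J_1$ in the cases not covered by Theorem 1.3. For a fixed Sobolev ball, the two terms produce a transition at polynomially small levels.

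**Corollary 1.1** Let (A1) hold, $\beta>d/2$ and $L,c,A>0$. Consider the densities $f+g$ with $g$ odd and continuous, of Sobolev seminorm $[g]\le L$, and with

$$\|g\|_\infty\ge L^q(An^{-1}\log n)^{(1-q)/2}.$$

With $J_0,J_1$ from (1.4), put $A^*=\max\{c/J_0,(c+q)/J_1\}$. If $A<A^*$, the worst-case power of any tests of level $n^{-c}$ tends to $0$. If $A>A^*$, that of the test $S_n\ge n^c$ tends to $1$.

When $f(0)=M$ and $\beta>1$, the origin takes over at $c=q/((1+\rho)^{1/(1-q)}-1)$. For $d=1$ and $\beta=2$, we have $\Gamma(x)=\frac12e^{-|x|/\sqrt2}\sin(|x|/\sqrt2+\pi/4)$. Hence $\rho=e^{-\pi}$, and the transition occurs at $c\approx4.3$.

## §2. Error Exponents

Assumptions (A1) and (A3) are in force in the two propositions below. We write $G^u=G(\cdot-u)-G(-\cdot-u)$, which is an odd function. Note that $I_m$ is nonincreasing in $m$, that $I_m(G)\ge\|G\|_2^2/(2m)$, and that $I_0(G)=\infty$ unless $G=0$ a.e.

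Fix a sequence $(k_j)_{j\ge1}$ in $C_c(\mathbb R^d)$ such that each $k\in C_c(\mathbb R^d)$ is a uniform limit of members supported in a common compact set. For $\vartheta=(j,s,t,x)$, let

$$\psi_\vartheta(y)=e^{-t}\{k_j(e^s(y-x))-k_j(e^s(-y-x))\}.$$

Let $\Pi_n$ be the product probability measure under which $j$ has weights $2^{-j}$, $s$ and $t$ are standard Cauchy, and $x$ has law

$$\frac12\delta_0+\frac1{4n}\sum_{i=1}^n\{\mathcal N(X_i,\mathrm{Id})+\mathcal N(-X_i,\mathrm{Id})\}.$$

Define

$$S_n=\int\prod_{i=1}^n\frac{e^{\psi_\vartheta(X_i)}}{\cosh\psi_\vartheta(X_i)}\,\Pi_n(\mathrm d\vartheta).\tag{2.1}$$

The product is the Fisher-type e-variable of Vovk and Wang (2024), applied to the values $\psi_\vartheta(X_i)$. Mixing such variables is a standard device.

**Lemma 2.1** Under every symmetric law, $\mathsf P(S_n\ge1/\alpha)\le\alpha$.

**Proof** Changing signs of observations leaves $\Pi_n$ unchanged. Since $\psi_\vartheta$ is odd, the product in (2.1) averages to $1$ over the $2^n$ sign changes. Thus $\mathsf ES_n=1$, and Markov's inequality applies. □

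The lower bound uses the classical mixture of disjoint bumps (cf. Lepski and Tsybakov, 2000), together with a single alternative at the origin.

**Proposition 2.1** Let $G$ be bounded and measurable with compact support, and let $\mathsf E_f\chi_n\le e^{-rv_n}$. Then $\inf_{p\in\mathcal P_n(\mathcal G)}\mathsf E_p\chi_n\to0$ in each of the following cases:

(i) $G\in\mathcal G$, $b\|G\|_\infty<f(0)$ and $r>I_{f(0)}(G)$;

(ii) $G^u\in\mathcal G$ for all large $|u|$, $b\|G\|_\infty<M$ and $r>(2I_M(G)-\kappa)_+$.

**Proof** Consider (ii). Choose $m\in(b\|G\|_\infty,M)$ and $r'$ with $(2I_m(G)-\kappa)_+<r'<r$. The open set $\{f>m\}$ contains a closed ball $B$ with $0\notin B$, so that $B\cap(-B)=\emptyset$. Take $N\asymp a_n^{-d}$ points $x_j\in B$ such that the sets $x_j+a_n\operatorname{supp}G$ are disjoint subsets of $B$, and put $g_j=b_nG^{x_j/a_n}(\cdot/a_n)$. For large $n$, $f+g_j\in\mathcal P_n(\mathcal G)$ and $|g_j|/f$ is bounded away from $1$.

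Let $\mathsf P_j$ be the law of the sample under $f+g_j$, and let $L_j=\mathrm d\mathsf P_j/\mathrm d\mathsf P_f$. Since $g_j$ is odd, we have uniformly in $j$

$$\mathsf E_j\log L_j=n\int f\,\phi(g_j/f)\le(2I_m(G)+o(1))v_n,\qquad \mathsf{Var}_j\log L_j\le Cn\int g_j^2=O(v_n).$$

Disjointness of the supports gives $\mathsf E_jL_i=1$ for $i\ne j$. Also $\log N=(\kappa+o(1))v_n$. With $\bar L=N^{-1}\sum_iL_i$, the Markov and Chebyshev inequalities yield

$$\mathsf P_j(\bar L>2e^{r'v_n})\le\mathsf P_j(L_j>Ne^{r'v_n})+e^{-r'v_n}\to0$$

uniformly in $j$. Therefore

$$\min_j\mathsf E_j\chi_n\le\mathsf E_f(\chi_n\bar L)\le2e^{(r'-r)v_n}+o(1)\to0.$$

For (i), use the same argument with $N=1$, $g_1=b_nG(\cdot/a_n)$, $m\in(b\|G\|_\infty,f(0))$ and $I_m(G)<r'<r$. The mean of $\log L_1$ is then at most $(I_m(G)+o(1))v_n$. □

**Lemma 2.2** Let $H$ be bounded and measurable, and put $D_m(k)=\int(kH-m\Lambda(k))$. Then $I_m(H)=\sup_jD_m(k_j)$. If $H$ is odd, then also $I_m(H)=\sup_jD_m(k_j^0)$.

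**Proof** By definition, $D_m(k)\le I_m(H)$. For the converse, let $k(x)$ maximize $tH(x)-m\Lambda(t)$ over $|t|\le R$ when $|x|\le R$, and let $k(x)=0$ otherwise. By monotone convergence, $D_m(k)\uparrow I_m(H)$ as $R\to\infty$. Since $\Lambda$ is locally Lipschitz, we may approximate $k$ boundedly in $L_1$ by functions in $C_c$, and these by the $k_j$.

If $H$ is odd, the concave functional $D_m$ is invariant under $k\mapsto-k(-\cdot)$. Hence $D_m((k/2)^0)\ge D_m(k)$, which gives the second claim. □

**Proposition 2.2** Along a subsequence, let $p_n=f+b_n\sigma_nH_n(\cdot/a_n)$ be densities, where $\sigma_n\ge1$ and the $H_n$ are odd and uniformly bounded. Let $r>0$. Then $\mathsf P_{p_n}(S_n\ge e^{rv_n})\to1$ in each of the following cases:

(i) $H_n\to H$ weak-star in $L_\infty$, and $r<I_{f(0)}(H)$;

(ii) $|u_n|\to\infty$, $H_n(u_n+\cdot)\to H$ weak-star in $L_\infty$, and $r<2I_M(H)-\kappa$.

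**Proof** Put $u_n=0$ in case (i), and let $x_n=a_nu_n$. By a further subsequence argument, we may assume $f(x_n)\to m$. Write $D=D_m(k_j^0)$ in case (i) and $D=2D_m(k_j)$ in case (ii), and fix any $j$ for which $D>0$.

Let $U_n$ be the uniform probability measure on the set of $\vartheta$ with this $j$ and

$$|s+\log a_n|\le1/v_n,\qquad|t+\log b_n|\le1/v_n,\qquad|x-x_n|\le a_n/v_n.$$

In case (i) the last condition is replaced by $x=0$. On this set,

$$e^{-t}k_j(e^s(x_n+a_nw-x))=b_n\ell_\vartheta(w),$$

where the $\ell_\vartheta$ are supported in a fixed ball and converge to $k_j$ uniformly in $w$ and $\vartheta$. In case (ii), the two terms of $\psi_\vartheta$ have disjoint supports for large $n$.

Let $Z_\vartheta$ be the logarithm of the product in (2.1). By parity and the uniform continuity of $f$, we have uniformly on the support of $U_n$

$$\mathsf E_{p_n}Z_\vartheta=n\int\psi_\vartheta(p_n-f)-n\int f\log\cosh\psi_\vartheta\ge(D-o(1))v_n.$$

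Here the factor $\sigma_n\ge1$ can be dropped, because $D>0$ makes the first integral eventually positive. Moreover $\mathsf{Var}\,Z_\vartheta\le4n\int\psi_\vartheta^2f=O(v_n)$, and the same bound holds for the variance of $\int Z_\vartheta\,\mathrm dU_n$.

Let $N_n$ count the $i$ for which $X_i$ or $-X_i$ lies within distance $1$ of $x_n$. By (A3), $|\log a_n|+|\log b_n|=O(\log n)$. It follows that $\Pi_n\ge w_nU_n$, where

$$w_n=e^{-o(v_n)}\ \text{ in case (i)},\qquad w_n=e^{-(\kappa+o(1))v_n}N_n/n\ \text{ in case (ii)}.$$

The Jensen and Chebyshev inequalities now give

$$\log S_n\ge\log w_n+(D-o_{\mathsf P}(1))v_n.\tag{2.2}$$

In case (i), Lemma 2.2 lets us choose $j$ with $D>r$, and we are done.

In case (ii), $N_n$ is binomial with success probability at least $\pi_n=\int_{|y-x_n|\le1}f$. If $m>0$, then $\liminf\pi_n>0$, so $\log(N_n/n)=O_{\mathsf P}(1)$. Since $I_m\ge I_M$, we can choose $D>r+\kappa$ in (2.2).

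Finally let $m=0$. As $r>0$, there is a ball $B$ with $\int_B|H|>0$. From $f\ge b_n|H_n(\cdot/a_n)|$ we get, for large $n$,

$$n\pi_n\ge\frac{v_n}{b_n}\int_B|H_n(u_n+\cdot)|\to\infty.$$

So $N_n\ge1$ with probability tending to $1$. On this event, (A3) gives $\log w_n\ge-Cv_n$ for large $n$, with $C$ independent of $j$. Since $I_0(H)=\infty$, we can choose $D>r+C$. □

**Lemma 2.3** The following hold for both seminorms.

(a) The set $\{H\in\mathcal H:\|H\|_\infty\le1,\ [H]\le1\}$ is uniformly equicontinuous. In particular, members of $\mathcal H$ vanish at infinity.

(b) Let $H_n$ belong to this set, and let $H_n(u_n+\cdot)\to H\in L_2$ locally uniformly. Then $[H]\le1$. If the $H_n$ are odd and $|u_n|\to\infty$, then $[H]\le\theta$.

(c) Let $G\in\mathcal H$, $\|G\|_\infty=1$ and $\varepsilon>0$. There is a compactly supported $\tilde G\in\mathcal H$, odd if $G$ is odd, with $\|\tilde G\|_\infty=1$, $[\tilde G]<[G]$ and $I_m(\tilde G)\le(1+\varepsilon)^dI_m(G)$.

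(d) If $G\in\mathcal H$ has compact support, then $\limsup_{|u|\to\infty}[G^u]\le[G]/\theta$.

**Proof** Let $\eta$ be smooth, even and compactly supported, with $0\le\eta\le1$ and $\eta=1$ on the unit ball. Put $\eta_R=\eta(\cdot/R)$.

In the Hölder case, the derivatives of $G$ of order at most $l$ are bounded by $C(\|G\|_\infty+[G])$. This gives (a), and (b) follows by the Arzelà–Ascoli theorem. It also gives (d), because difference quotients between the two distant supports tend to $0$. By the Leibniz rule, $[G\eta_R]\le[G]+O(R^{l-\beta})$.

In the Sobolev case, split $\hat H=\eta_R\hat H+(1-\eta_R)\hat H$. The first part corresponds to a $CR$-Lipschitz function. By the Cauchy–Schwarz inequality, the second corresponds to a function bounded by $CR^{d/2-\beta}$. This proves (a). The Riemann–Lebesgue lemma gives $[G^u]^2\to2[G]^2$ for every $G\in\mathcal H$, which proves (d). Also $G\eta_R\to G$ in the Sobolev norm.

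For (b) in the Sobolev case, take a real $\xi$ with $\hat\xi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. By dominated convergence,

$$\int H(-\Delta)^\beta\xi=\lim_n\int H_n(u_n+\cdot)(-\Delta)^\beta\xi\le[\xi].$$

If $H_n$ is odd, the integral under the limit equals $\frac12\int H_n(-\Delta)^\beta\xi^{u_n}\le\frac12[\xi^{u_n}]$. This bound tends to $\theta[\xi]$ when $|u_n|\to\infty$. Duality gives (b).

For (c), in either case take $\tilde G=(G\eta_R)(\cdot/(1+\varepsilon))$ with $R$ large. The dilation multiplies the seminorm by a fixed factor less than $1$. □

**Proof of Theorem 1.1** The function $h(t)=2M\int K\tanh tK$ is continuous and strictly increasing from $0$ to $2M$ on $[0,\infty)$. Let $h(t)=\lambda$. This $t$ attains the supremum in (1.2). Since $\phi(\tanh s)=s\tanh s-\log\cosh s$,

$$J^*(\lambda)=2M\int\phi(\tanh tK).\tag{2.3}$$

To prove (a), take $t'>t$ and $G=M\tanh(t'K)\mathbf 1_{\{|\cdot|\le R\}}$, with $R$ so large that $2\int KG>\lambda$. Then $\|G\|_\infty<M$, and $(K*G^u)(u)\to\int KG$ as $|u|\to\infty$. Hence $G^u\in\mathcal G_{K,\lambda}$ for large $|u|$. Further, $2I_M(G)\le2M\int\phi(\tanh t'K)$, which tends to $J^*(\lambda)$ as $t'\downarrow t$. Proposition 2.1(ii) gives (a).

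To prove (b), take any $p_n=f+G_n(\cdot/a_n)\in\mathcal P_n(\mathcal G_{K,\lambda})$. Then $|G_n|\le M$. Since $K*G_n$ is odd, there are $u_n$ with $2(K*G_n)(u_n)\ge\lambda-1/n$. Every subsequence has a further subsequence of one of two kinds.

In the first kind, $u_n\to u$ and $G_n\to H$ weak-star. Then $H$ is odd and $\int K^uH\ge\lambda$. Since $K\ge0$, we have $|K^u|\le\max\{K(\cdot-u),K(\cdot+u)\}$, and so

$$I_{f(0)}(H)\ge I_M(H)\ge t\lambda-M\int\log\cosh tK^u\ge J^*(\lambda).$$

In the second kind, $|u_n|\to\infty$ and $G_n(u_n+\cdot)\to H$ weak-star. Then $2\int KH\ge\lambda$, and

$$2I_M(H)\ge t\lambda-2M\int\log\cosh tK=J^*(\lambda).$$

In both cases Proposition 2.2 applies to every $0<r<J^*(\lambda)-\kappa$. This proves (b).

The supremum defining $J(\lambda)$ is attained at a positive argument, and $\log\cosh s<\cosh s-1$ for $s\ne0$. Hence $J^*(\lambda)>J(\lambda)$.

Let $V$ be the measure of $\{K>0\}$. As $\lambda\uparrow2M$ we have $t\to\infty$, so (2.3) gives $J^*(\lambda)\uparrow2MV\log2$. On the other hand, $J(2M)<\infty$ because $\cosh s-1\ge s^2/2$. Using $\int K=1$,

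$$J(\lambda)\le J(2M)\le2MV\max_s(s+1-\cosh s)=2MV\{\log(1+\sqrt2)+1-\sqrt2\}.$$

The assertions about the ratio follow. □

**Proof of Theorem 1.2** Dividing $G$ by $\|G\|_\infty$, we may restrict both infima in (1.3) to $\|G\|_\infty=1$.

Suppose $r>J_0$. Then $J_0<\infty$, which forces $f(0)>0$ and $b\le f(0)$. By assumption, $b<f(0)$. Lemma 2.3(c) supplies a function to which Proposition 2.1(i) applies.

Suppose $r>(J_1-\kappa)_+$. Lemma 2.3(c) supplies a compactly supported $G$ with $\|G\|_\infty=1$, $[G]<\theta$ and $r>(2I_M(G)-\kappa)_+$. By Lemma 2.3(d), $G^u\in\mathcal G_\beta$ for large $|u|$, so Proposition 2.1(ii) applies. This proves (a).

For (b), take any $p_n=f+b_nG_n(\cdot/a_n)\in\mathcal P_n(\mathcal G_\beta)$. Put $\sigma_n=\|G_n\|_\infty$ and $H_n=G_n/\sigma_n$, and choose $u_n$ with $H_n(u_n)=1$. By Lemma 2.3(a), every subsequence has a further subsequence along which either

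- $u_n$ converges and $H_n\to H$ locally uniformly, or
- $|u_n|\to\infty$ and $H_n(u_n+\cdot)\to H$ locally uniformly.

In both cases $\|H\|_\infty=1$. If $H\notin L_2$, then $I_m(H)=\infty$ for every $m$. Otherwise Lemma 2.3(b) gives $I_{f(0)}(H)\ge J_0$ in the first case and $2I_M(H)\ge J_1$ in the second. Proposition 2.2 completes the proof. □

**Proof of Theorem 1.3** (i) Let $G\in\mathcal G_\beta$. Its positive and negative parts are mirror images, so $I_M(G)=2I_M(G_+)$ and $\|G_+\|_\infty\ge1$. It therefore suffices to show $[G_+]\le\theta[G]$. We have

$$|G(x)-G(y)|^2\ge|G_+(x)-G_+(y)|^2+|G_-(x)-G_-(y)|^2,$$

which settles the Hölder case. In the Sobolev case $d=1$, and $[G]^2$ is either $\int G'^2$ or a multiple of $\iint|G(x)-G(y)|^2|x-y|^{-1-2\beta}\,\mathrm dx\,\mathrm dy$. Thus $[G]^2\ge2[G_+]^2$.

In the Hölder case, $[G]\le1$ and $|G(u)|\ge1$ imply $|G|\ge(1-|\cdot-u|^\beta)_+$. The right side is admissible in (1.3), which gives the value of $J_1$.

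(ii) We use the Green's function method for sharp interpolation inequalities; see Ilyin and Zelik (2013). The whole-space constant $C_*$ is known. Those authors also found that a Dirichlet condition on an interval increases the second-order constant, an analytic effect of the same kind as the factor $1+\rho$.

With the norm $\|G\|_*^2=\|G\|_2^2+[G]^2$, the space $\mathcal H$ has reproducing kernel $\Gamma(x-y)$. On the odd subspace, evaluation at $x$ is represented by $\frac12\Gamma^x$, whose squared norm is $\frac12(\Gamma(0)-\Gamma(2x))$. Hence the supremum of $\|G\|_\infty^2/\|G\|_*^2$ is $\Gamma(0)$ on $\mathcal H$ and $\frac12(1+\rho)\Gamma(0)$ on the odd subspace. Both spaces are dilation invariant, and

$$\inf_{h>0}\|G(\cdot/h)\|_*^2=\frac{\|G\|_2^{2(1-q)}[G]^{2q}}{q^q(1-q)^{1-q}}.$$

So the best constant in $\|G\|_\infty^2\le C\|G\|_2^{2(1-q)}[G]^{2q}$ is $C_*$ on $\mathcal H$ and $\frac12(1+\rho)C_*$ on odd functions. Multiplication and dilation let us prescribe $\|G\|_\infty$ and $[G]$ without changing the ratio of the two sides. Since $I_m(G)=\|G\|_2^2/(2m)$, we obtain (1.4).

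(iii) Suppose $\Gamma\ge0$. For a standard Gaussian vector $\zeta$,

$$\int\Gamma(x)e^{-\varepsilon^2|x|^2/2}\,\mathrm dx=\mathsf E(1+|\varepsilon\zeta|^{2\beta})^{-1}=1-O(\varepsilon^{2\beta}).$$

Monotone convergence gives $\int\Gamma=1$. Subtract the two identities and divide by $\varepsilon^2$. As $\beta>1$, Fatou's lemma gives $\int|x|^2\Gamma(x)\,\mathrm dx=0$, a contradiction. Thus $\rho>0$.

Write $J_i(b)$ to display the dependence on $b$. The power series of $\phi$ gives $v^2/2\le\phi(v)\le(1+v^2)v^2/2$ on $[-1,1]$. If $f(0)=M$ and $b^2\le\rho M^2$, then (1.4) yields

$$J_0(b)\le(1+\rho)J_0(0)=(1+\rho)^{-q/(1-q)}J_1(0)<J_1(b).$$

(iv) Consider the convex set $\mathcal C=\{G\in\mathcal H:[G]\le1,\ G(0)=1,\ |G|\le1\}$. By Lemma 2.3 and Fatou's lemma, $I_M$ has a minimizer $W$ on $\mathcal C$, and $J_1=2I_M(W)$. By convexity we may take $W$ even. Then $|W'(x)|\le\frac12(2|x|)^{\beta-1}$, so

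$$W(x)\ge P(x):=1-2^{\beta-2}|x|^\beta/\beta.$$

Concavity of $x^{\beta-1}$ on $[0,\infty)$ shows that $[P]\le1$.

We claim that $W$ takes a negative value. Define $x_0,x_1>0$ by $P(x_0)=0$ and $P(x_1)=1/2$. Let $\tau$ be the odd function which, on $[0,\infty)$, moves at unit speed from $0$ to $x_0$, then to $-x_1$, then to $0$, and stays there. Put

$$Q(x)=1+\int_0^xP'(\tau(y))\,\mathrm dy.$$

Then $Q$ is even and $[Q]\le1$. It equals $P$ on $[0,x_0]$, then falls to $-1$, rises to $0$ and stays there. Hence $Q\in\mathcal C$ and $Q\le P_+$.

Suppose $W\ge0$. Then $W\ge P_+\ge Q$. Also $W(x_0)>0=Q(x_0)$, since otherwise both $W$ and $W-P$ would have a minimum at $x_0$, giving $P'(x_0)=0$. Because $b<M$, we have $|\Phi_M'(y)|\le C|y|$ on $[-1,1]$, so we may differentiate under the integral:

$$\frac{\mathrm d}{\mathrm d\varepsilon}I_M(W+\varepsilon(Q-W))\Big|_{\varepsilon=0+}=\int\Phi_M'(W)(Q-W)<0.$$

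This contradicts minimality and proves the claim.

Let $z$ be the first positive zero of $W$, and put $G(x)=\operatorname{sgn}(x)W(z-|x|)$. Then $G'(x)=-W'(z-|x|)$ and $G(z)=1$, so $G\in\mathcal G_\beta$. Since $W$ is negative somewhere on $(z,\infty)$,

$$J_0\le I_M(G)=2\int_{-\infty}^z\Phi_M(W)<2I_M(W)=J_1.\qquad\square$$

**Proof of Corollary 1.1** Take $a_n=(A\log n/(nL^2))^{1/(2\beta)}$ and $b_n=La_n^{\beta-d/2}$. The alternatives in the corollary are then exactly $\mathcal P_n(\mathcal G_\beta)$, with $b=0$, $v_n=A\log n$ and $\kappa=q/A$. Apply Theorem 1.2 with $r=c/A$. □
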